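\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\numberwithin{equation}{section}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}

\title{Incremental cutting-plane method and its memory requirement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regularized incremental cutting-plane method with a constant step size, in which every cut is deleted $W$ iterations after it is generated.
The objective is a sum of Lipschitz convex functions on a compact convex set, and the time between two evaluations of a component is bounded independently of $W$.
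The known bound on the asymptotic error grows linearly in $W$.
We show that the worst case over all dimensions and all choices of subgradients is of order exactly $1/\sqrt{\ln W}$.
Hence, at a fixed step size, memory $\exp(\Theta(1/\varepsilon^2))$ is necessary and sufficient for asymptotic error $\varepsilon$.
The bounds match up to absolute constants for the full-step method at every $W$, and for cyclic schedules with equal groups at large $W$.
If aggregate cuts are stored instead, the error is $O(1/\sqrt W)$.
Finally, if components are sampled independently in each iteration and models change only upon evaluation, the method attains the worst-case rate per iteration of the full-step method after a logarithmic number of passes.
\end{abstract}

\section{Introduction}

Lagrangian decomposition leads to the minimization of a sum of many convex functions, each evaluated by solving a subproblem.
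Every evaluation yields an affine minorant of one component, called a cut.
Regularized variants of the cutting-plane method \cite{Kelley} collect the cuts in a model and take a proximal step on it.

Sugishita, Grothey and McKinnon \cite{SGM} proposed a variant which evaluates only some of the components in each iteration and keeps the cuts of the last $W$ iterations.
It uses no descent test, since the objective value is never computed.
For a constant step size $t$ they bounded the asymptotic error by $(2W+\frac12)tG^2$, where $G$ is the sum of the Lipschitz bounds of the components.
This bound gets worse when the method is given more memory, and they left its improvement open.

In this paper, we determine the dependence on $W$.
Suppose that the feasible set has diameter at most $R$ and that each component is evaluated at least once in every $D\le W$ iterations.
We prove that the asymptotic error is at most an absolute constant times
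\begin{equation}
G\min\Big\{DtG,\ D\sqrt{\frac{tGR}{\ln(W+1)}},\ R\Big\}.
\label{eq_law}
\end{equation}
For the full-step method, where $D=1$, this is sharp for all values of the parameters.
For the cyclic schedule with $D$ equal groups it is sharp once $W$ is large.
The rate $1/\sqrt{\ln W}$ cannot be improved by any schedule which evaluates some component in every iteration, even in dimension $O(\ln^7W)$.

Thus memory does help, but exponentially much of it is needed.
The cause is deletion by age.
If $W$ aggregate cuts per component are kept instead, the error is at most $2DGR/\sqrt W$ for every step size.
Like the bound in \cite{SGM}, these results concern the tail of the sequence and not its best point.
Our examples start at a minimizer, receive unfavourable subgradients there, and leave it for good after deletion begins.

We also address the motivation of \cite{SGM}, namely that evaluating fewer components should save work.
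Suppose that $p\le m/2$ of the $m$ components are drawn afresh in each iteration, and that a model changes only when its component is evaluated.
With a suitable constant step size, expected error $\varepsilon$ then takes $O(m\ln(mGR/\varepsilon)+pG^2R^2/\varepsilon^2)$ evaluations.
In high dimension any full-step method needs $\Omega(mG^2R^2/\varepsilon^2)$ in the worst case.

Bundle methods with a descent test can bound their memory by aggregation \cite{Kiwiel}; see \cite{DG,LZ} for rates and \cite{ES,vAF} for incremental versions.
Replacing the oldest cut has been considered for smooth problems in \cite{NF}.
These analyses do not cover the method studied here.
Our upper bound compares each step with later iterates, as in the study of self-contracted curves \cite{DLS}, and uses the boundedness of the discrete Hilbert transform.
Our examples use the classical logarithmic factorization of interval matrices \cite{KP,FSSS}.
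With one cut per component, the randomized method is the stochastic average gradient method, which was analysed for smooth functions in \cite{SLB}.
Evaluation counts comparable to ours are known for other algorithms, including stochastic subgradient and dual coordinate methods \cite{NY,SSZ,LJSP}; see also \cite{DPOSB}.
Our contribution there is that the regularized cutting-plane iteration attains them too.

Section \ref{sec_method} describes the method and proves the upper bounds.
Section \ref{sec_examples} constructs the worst-case examples.
Section \ref{sec_random} treats random schedules, and Section \ref{sec_conclusion} concludes.

\section{Cutting-plane methods}
\label{sec_method}

We consider the problem
\[
\min\ f(x)=\sum_{i=1}^m f_i(x)\quad\text{s.t.}\quad x\in X
\]
under the following conditions.

\begin{assumption}
\label{as_problem}
\
\begin{enumerate}
\item $X\subset\mathbb R^n$ is nonempty, compact and convex, with diameter at most $R$.
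\item Each $f_i:\math${}$bb R^n\to\mathbb R$ is convex, and its subgradients on $X$ have norm at most $C$.
\end{enumerate}
\end{assumption}

We write $G=mC$, let $x^*$ be a minimizer and put $f^*=f(x^*)$.

\subsection{Algorithm}

The following is the method of \cite{SGM} with a constant step size.

\begin{algo}
\label{algo}
\
\begin{enumerate}
\item Choose $x_0\in X$, $W\in\mathbb N$, $t>0$ and sets $I_k\subset\{1,\ldots,m\}$.
\item For $k=0,1,\ldots$:
\begin{enumerate}
\item For $i\in I_k$, obtain any $g_{k,i}\in\partial f_i(x_k)$ and form the cut $f_i(x_k)+g_{k,i}^T(x-x_k)$.
\item Let $\hat f_{k,i}$ be the maximum of the cuts of $f_i$ formed in iterations $k-W+1,\ldots,k$, or zero if there are none.
\item Set $\displaystyle x_{k+1}=\arg\min_{x\in X}\sum_{i=1}^m\hat f_{k,i}(x)+\frac1{2t}\|x-x_k\|^2$.
\end{enumerate}
\end{enumerate}
\end{algo}

\begin{assumption}
\label{as_schedule}
Every $I_k$ is nonempty. For some $D\le W$, each component is evaluated at least once in any $D$ consecutive iterations.
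\end{assumption}

The analysis in \cite{SGM} takes $D=W$. We keep the delay $D$ and the memory $W$ separate.

\subsection{Convergence analysis}

Assumptions \ref{as_problem} and \ref{as_schedule} hold throughout this subsection.
Put
\[
d_k=x_{k+1}-x_k,\qquad v_{k,i}=\hat f_{k,i}(x_{k+1}),\qquad v_k=\sum_i v_{k,i}.
\]
Suppose that every model has a cut.
By the optimality condition in step 2(c), there are convex combinations $a_{k,i}$ of the cuts of $\hat f_{k,i}$ active at $x_{k+1}$, and a normal vector $\nu_k$ to $X$ at $x_{k+1}$, such that
\begin{equation}
d_k=-t\Big(\sum_i\nabla a_{k,i}+\nu_k\Big).
\label{eq_opt}
\end{equation}
We call $a_{k,i}$ an aggregate cut. It follows that
\begin{equation}
\sum_i a_{k,i}(y)\ge v_k-\frac1t d_k^T(y-x_{k+1}),\qquad\forall y\in X.
\label{eq_agg}
\end{equation}
Taking $y=x_k$ gives $\|d_k\|\le tG$, and taking $y=x^*$ gives
\begin{equation}
v_k-f^*\le\frac1{2t}\big(\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2\big).
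\label{eq_prox}
\end{equation}

Below, $\avg$ is the average over $k=2W,\ldots,2W+K-1$, and $o(1)$ refers to $K\to\infty$.
Shifting the index of a bounded sequence by a fixed amount changes its average by $o(1)$.

The first lemma reduces the analysis to the length of the steps.

\begin{lemma}
\label{lem_error}
We have $\avg f(x_k)-f^*\le 2DG\avg\|d_k\|+o(1)$.
\end{lemma}

\begin{proof}
The model $\hat f_{k,i}$ contains a cut formed at $x_{k-l}$ for some $l<D$.
Its value at $x_{k+1}$ is at least $f_i(x_{k+1})-2C\|x_{k+1}-x_{k-l}\|$.
Hence
\[
f(x_{k+1})\le v_k+2G\sum_{l=0}^{D-1}\|d_{k-l}\|.
\]
We average this inequality and use \eqref{eq_prox}.
\end{proof}

Next we compare a step with an average of later iterates.

\begin{lemma}
\label{lem_future}
Let $w_1\ge\dots\ge w_T\ge0$ sum to one and let $x_k^+=\sum_\tau w_\tau x_{k+1+\tau}$. Then
\[
\avg\|d_k\|^2\le w_1R^2+2t\avg\sum_i\Big(a_{k,i}(x_k^+)-\sum_\tau w_\tau v_{k+\tau,i}\Big)+o(1).
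\]
\end{lemma}

\begin{proof}
Let $\rho(\tau)=\avg\|x_{k+\tau}-x_k\|^2\in[0,R^2]$.
Expanding $\|d_k+(x_{k+1+\tau}-x_{k+1})\|^2$ gives
\[
\avg\|d_k\|^2+2\avg d_k^T(x_{k+1+\tau}-x_{k+1})=\rho(\tau+1)-\rho(\tau)+o(1).
\]
With $w_{T+1}=0$, summation by parts yields
\[
\sum_\tau w_\tau(\rho(\tau+1)-\rho(\tau))=\sum_\tau(w_\tau-w_{\tau+1})(\rho(\tau+1)-\rho(1))\le w_1R^2.
\]
Thus $\avg\|d_k\|^2\le w_1R^2-2\avg d_k^T(x_k^+-x_{k+1})+o(1)$.
Now apply \eqref{eq_agg} with $y=x_k^+$, and note that $\avg v_k=\avg v_{k+\tau}+o(1)$.
\end{proof}

The last sum in Lemma \ref{lem_future} would be nonpositive if the active cuts survived for $T$ more iterations.
A cut which is about to be deleted is controlled only at past iterates.
The next lemma lets us exchange the past and the future.

\begin{lemma}
\label{lem_filter}
Let $w_1\ge\dots\ge w_T\ge0$ satisfy $\tau w_\tau\le A$ for all $\tau$.
If a sequence $\{\zeta_k\}$ lies in a Euclidean ball of radius $B$, then
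\[
\avg\Big\|\sum_\tau w_\tau(\zeta_{k+\tau}-\zeta_{k-\tau})\Big\|\le9AB+o(1).
\]
\end{lemma}

\begin{proof}
Consider $\sum_\tau w_\tau\sin\tau\theta$ for $0<\theta\le\pi$.
The terms with $\tau\le1/\theta$ are each at most $A\theta$ in absolute value, so they contribute at most $A$.
A sum of $\sin\tau\theta$ over consecutive $\tau$ is bounded by $1/\sin(\theta/2)\le\pi/\theta$.
By Abel's inequality, the remaining terms contribute at most $A\theta\cdot\pi/\theta$.
The convolution in the statement therefore has norm at most $2(1+\pi)A\le9A$ on $\ell^2$.
Subtract the centre of the ball, set the sequence to zero outside the $K+2T$ indices which occur, and apply this bound and the Cauchy--Schwarz inequality.
\end{proof}

We can now prove the upper bound.

\begin{theorem}
\label{thm_upper}
Let Assumptions \ref{as_problem} and \ref{as_schedule} hold. Then Algorithm \ref{algo} satisfies
\[
\limsup_{K\to\infty}\frac1K\sum_{k=1}^Kf(x_k)-f^*\le G\min\Big\{2DtG,\ 52D\sqrt{\frac{tGR}{\ln(W+1)}},\ R\Big\}.
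\]
In particular, the same bound holds for $\liminf_k f(x_k)-f^*$.
\end{theorem}

\begin{proof}
The third bound is trivial, and the first follows from Lemma \ref{lem_error} and $\|d_k\|\le tG$.
For the second, it suffices to show
\begin{equation}
\avg\|d_k\|^2\le\frac{660\,tGR}{\ln(W+1)}+o(1).
\label{eq_steps}
\end{equation}
If $W=1$ or $tG\sqrt W<R$, this follows from $\|d_k\|\le\min\{tG,R\}$ and $\ln(W+1)\le\sqrt W$.

Otherwise, let $T=\lfloor W/2\rfloor$ and $w_\tau=A/(\tau+\sqrt W)$, where $A$ makes the weights sum to one.
Then
\[
\frac1A\ge\ln\Big(1+\frac T{\sqrt W+1}\Big)\ge\ln\Big(1+\frac{\sqrt W}6\Big)\ge\frac{\ln(W+1)}{12}.
\]
Put $x_k^\pm=\sum_\tau w_\tau x_{k+1\pm\tau}$ and $v_{k,i}^\pm=\sum_\tau w_\tau v_{k\pm\tau,i}$.
Let $\ell$ be a cut of $\hat f_{k,i}$.
Since it is stored for $W\ge2T$ iterations, it is present in all of the next $T$ models or in all of the previous $T$ models.
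In the first case $\ell(x_k^+)\le v_{k,i}^+$, and in the second $\ell(x_k^-)\le v_{k,i}^-$.
In both cases
\[
\ell(x_k^+)-v_{k,i}^+\le|v_{k,i}^+-v_{k,i}^-|+C\|x_k^+-x_k^-\|.
\]
The same inequality then holds for $a_{k,i}$.
We have $|v_{k,i}-f_i(x_0)|\le2CR$ and $\|x_k-x_0\|\le R$.
By Lemma \ref{lem_filter}, the right-hand side has average at most $27ACR+o(1)$.
Lemma \ref{lem_future} now gives
\[
\avg\|d_k\|^2\le AR^2/\sqrt W+54AtGR+o(1)\le55AtGR+o(1),
\]
which implies \eqref{eq_steps}.
\end{proof}

A different use of nearly the same memory gives a polynomial rate.

\begin{proposition}
\label{prop_aggregate}
Let Assumptions \ref{as_problem} and \ref{as_schedule} hold and let $I_0=\{1,\ldots,m\}$.
In step 2(b), let $\hat f_{k,i}$ instead be the maximum of the latest cut of $f_i$ and the aggregate cuts $a_{j,i}$ with $\max\{0,k-W\}\le j<k$.
Then, for every $t>0$,
\[
\limsup_{K\to\infty}\frac1K\sum_{k=1}^Kf(x_k)-f^*\le\frac{2DGR}{\sqrt W}.
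\]
\end{proposition}

\begin{proof}
The proofs of Lemmas \ref{lem_error} and \ref{lem_future} apply unchanged.
Take $T=W$ and $w_\tau=1/W$.
Since $a_{k,i}(x_{k+1+\tau})\le v_{k+\tau,i}$ for $1\le\tau\le W$, we get $\avg\|d_k\|^2\le R^2/W+o(1)$.
\end{proof}

\section{Worst-case examples}
\label{sec_examples}

In this section, we show that the logarithm in Theorem \ref{thm_upper} is necessary.
We construct polytopes around whose vertices the method circulates.

Vertices are indexed by $\mathbb Z_P$, on which $\dist$ is the cyclic distance.
We write $e_*$ for the first coordinate vector of the whole space and $e_l$, $l\in\mathbb Z_P$, for the standard basis of $\mathbb R^P$.
Let $\phi_S(\Delta)=\min\{\Delta/S,1\}$.

\subsection{Construction}

Given $\lambda>0$ and vectors $z_l,h_l$ ($l\in\mathbb Z_P$) with $e_*^Tz_l=1$, define
\begin{equation}
\begin{gathered}
X=\conv\big(\{0\}\cup\{z_l\}\big),\qquad f_i(x)=\max_jh_j^Tx\quad(i<m),\\
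f_m(x)=\max\Big\{0,\ \max_j(h_j-\lambda e_*)^Tx\Big\}.
\end{gathered}
\label{eq_instance}
\end{equation}
Let $B_{k,i}=\{j\mid k-W<j\le k,\ i\in I_j\}$.
We call $\xi$ \emph{admissible} at iteration $k$ if $\xi=\sum_i\xi_i$, where $\xi_i$ is a convex combination of those $h_j$ which maximize $h_j^Tz_{k+1}$ over $j\in B_{k,i}$.

The following lemma reduces the behaviour of the algorithm, including its start with empty models, to a few inequalities.

\begin{lemma}
\label{lem_orbit}
Let Assumption \ref{as_schedule} hold, and suppose that
\begin{equation}
0\le h_j^Tz_l\le h_l^Tz_l,\qquad h_l^Tz_l\ge2\lambda,\qquad\forall j,l.
\label{eq_c0}
\end{equation}
Suppose also that for every $k\ge W$ there is an admissible $\xi$ such that
\begin{equation}
t\xi^Tz_{k+1}+|(z_{k+1}-z_k)^Tz_{k+1}|\le t\lambda/2
\label{eq_c1}
\end{equation}
and, for all $j$,
\begin{equation}
\begin{split}
t\xi^T(z_j-z_{k+1})\ge{}&\max\{0,(z_k-z_{k+1})^T(z_j-z_{k+1})\}\\
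&+2t\lambda|z_{k+1}^T(z_j-z_{k+1})|.
\end{split}
\label{eq_c2}
\end{equation}
Then instance \eqref{eq_instance} has $f^*=0$ and $f(z_l)\ge\frac m2h_l^Tz_l$.
Moreover, with $x_0=0$ and suitable subgradients, Algorithm \ref{algo} generates $x_k=r_kz_k$ with $r_k\in[0,1]$, and $r_k=1$ for all large $k$.
\end{lemma}

\begin{proof}
The statements about $f$ follow from \eqref{eq_c0}.
In iteration $k$, choose the subgradient $h_k$ for $i<m$.
For $i=m$, choose $0$ if $k<W$ and $h_k-\lambda e_*$ otherwise.
By \eqref{eq_c0} these choices are valid, provided that $x_k=r_kz_k$ with $r_k\ge0$, and $r_k=0$ for $k<W$.
All the cuts are linear functions.

Let $k'$ be the last iteration before $W$ in which $f_m$ is evaluated.
For $k<k'+W$ the model of $f_m$ is at least zero, and the other models are nonnegative on $X$.
All of them vanish at the origin.
Hence $x_k=0$ for $k\le k'+W$.
From iteration $k'+W$ on, the model of $f_m$ consists of the cuts $(h_j-\lambda e_*)^Tx$, $j\in B_{k,m}$.

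Now let $k\ge k'+W$ and $x_k=rz_k$ with $r\in[0,1]$.
The vector $\xi-\lambda e_*$ is a subgradient of the sum of the models at every point of the segment $[0,z_{k+1}]$.
Put
\[
\gamma=\frac{t\lambda-t\xi^Tz_{k+1}-r(z_{k+1}-z_k)^Tz_{k+1}}{\|z_{k+1}\|^2},\qquad r'=\min\{1,r+\gamma\}.
\]
By \eqref{eq_c0}, \eqref{eq_c1} and $\|z_{k+1}\|\ge1$, we have $t\lambda/(2\|z_{k+1}\|^2)\le\gamma\le2t\lambda$.
Let
\[
\psi=t(\xi-\lambda e_*)+r'z_{k+1}-rz_k
=t(\xi-\lambda e_*)+r(z_{k+1}-z_k)+(r'-r)z_{k+1}.
\]
Then $\psi^Tz_{k+1}\le0$, with equality if $r'<1$.
By \eqref{eq_c2}, $\psi^T(z_j-z_{k+1})\ge0$ for all $j$.
Any $y\in X$ has the form $\sum_j\alpha_jz_j$ with $\alpha\ge0$ and $\sum_j\alpha_j\le1$, so
\[
\psi^T(y-r'z_{k+1})=\sum_j\alpha_j\psi^T(z_j-z_{k+1})+\Big(\sum_j\alpha_j-r'\Big)\psi^Tz_{k+1}\ge0.
\]
This is the optimality condition of step 2(c), and thus $x_{k+1}=r'z_{k+1}$.
Since $\gamma$ is bounded away from zero, $r_k$ reaches one and stays there.
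\end{proof}

The main ingredient is a ``clock'', which lets a linear function vanish precisely while it is stored in the model.
The price is a logarithmic factor in its norm.

\begin{lemma}
\label{lem_clock}
Let $S\in\mathbb N$, $P\ge2(W+S)$, $\Lambda=2+\ln P$ and $\beta=\min\{2,(9+2\ln S)/\Lambda\}$.
There are vectors $c_l$ of equal norm at most one, and vectors $b_j$ of norm at most $\Lambda$, such that
\begin{align}
1-b_j^Tc_l&=\phi_S\big(\dist(l,\{j+1,\ldots,j+W\})\big),\label{eq_clock1}\\
\|c_j-c_l\|&\le2\phi_S(\dist(j,l)),\label{eq_clock2}\\
|(c_{k+1}-c_k)^T(c_j-c_l)|&\le(2\beta/S)\,\phi_S(\dist(j,l)).\label{eq_clock3}
\end{align}
\end{lemma}

\begin{proof}
Let $\omega=\exp(2\pi\mathrm i/P)$.
Write the indicator $\chi$ of $\{1,\ldots,W+S-1\}\subset\mathbb Z_P$ as $\chi(\tau)=\sum_q\hat\chi_q\omega^{q\tau}$, where $-P/2<q\le P/2$.
Then $|\hat\chi_0|\le1$ and $|\hat\chi_q|\le1/(2|q|)$ for $q\ne0$, so $\sum_q|\hat\chi_q|\le\Lambda$.
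Write $\hat\chi_q=s_q|\hat\chi_q|$ with $|s_q|=1$.
In $\mathbb C^P$, regarded as $\mathbb R^{2P}$, put
\[
u_l=\big(\sqrt{|\hat\chi_q|/\Lambda}\;\omega^{ql}\big)_q,\qquad
b_j=\big(\sqrt{\Lambda|\hat\chi_q|}\;\bar s_q\omega^{qj}\big)_q,\qquad
c_l=\frac1S\sum_{i=0}^{S-1}u_{l+i}.
\]
The norm bounds hold, and $b_j^Tu_l=\chi(l-j)$ gives \eqref{eq_clock1}.
Since $c_{k+1}-c_k=(u_{k+S}-u_k)/S$, we obtain \eqref{eq_clock2}.
Next,
\[
|(u_{k+S}-u_k)^Tu_j|\le\frac1\Lambda\sum_{1\le q\le P/2}\frac1q\min\Big\{2,\frac{2\pi qS}P\Big\}\le\frac{9+2\ln S}\Lambda,
\]
and the left-hand side is also at most two.
Thus $|(c_{k+1}-c_k)^Tc_j|\le\beta/S$ and $|(c_{k+1}-c_k)^T(c_{j+1}-c_j)|\le2\beta/S^2$ for all $j$.
These two bounds give \eqref{eq_clock3}.
\end{proof}

The second ingredient supplies the motion.
For $J,L\in\mathbb N$, let $\theta$ be the piecewise affine function which rises from $\theta(-1)=0$ to $\theta(J-1)=1$, falls to $\theta(J+L-1)=0$, and vanishes elsewhere.
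The \emph{$(\kappa,J,L)$-walk} is the sequence $y_l=\kappa\sum_i\theta(i)e_{l+i}$.
Its points have equal norm, and
\begin{equation}
y_{l+1}-y_l=-\frac\kappa J\sum_{i=0}^{J-1}e_{l+i}+\sigma_l,\qquad\sigma_l=\frac\kappa L\sum_{i=J}^{J+L-1}e_{l+i}.
\label{eq_walk}
\end{equation}

We will use two reductions.
First, by rescaling $x$ and $f$, it suffices to treat $C=2$ and $R=4$.
This replaces $t$ by $2tC/R$ and divides function values by $CR/8$.
Second, a component may be split into identical parts which are always evaluated together, without changing the iterates.

\subsection{Lower bounds}

Below, $c$ denotes positive absolute constants.

\begin{theorem}
\label{thm_lower}
For all $m,W\in\mathbb N$ and $t,C,R>0$, there is an instance satisfying Assumption \ref{as_problem}, together with a starting point and a choice of subgradients, such that for every schedule satisfying Assumption \ref{as_schedule}, Algorithm \ref{algo} has
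\[
\liminf_{k\to\infty}f(x_k)-f^*\ge cG\min\Big\{tC,\ \sqrt{\frac{tCR}{\ln(W+1)}},\ R\Big\}.
\]
For the full-step method there is an instance for which this holds with $C$ replaced by $G$.
In both cases the dimension can be taken to be $O(\ln^7W)$ as $W\to\infty$ with the other parameters fixed.
\end{theorem}

\begin{proof}
The full-step statement follows from the case $m=1$ by splitting the component.
Let $C=2$ and $R=4$, and put
\[
L=\Big\lceil400^2\max\Big\{1,\frac1{t^2},\frac{\ln(W+1)}t\Big\}\Big\rceil,\qquad\kappa=L^{-1/2},\qquad P=2(W+L).
\]
Take the clock with $S=L$ and the $(\kappa,1,L)$-walk $y_l$, and set
\[
\mu=\min\{\kappa/2,1/\Lambda\},\qquad\lambda=\mu/20,\qquad z_l=(1,y_l,c_l),\qquad h_j=(\mu,e_j,-\mu b_j).
\]
Since $\|y_l\|\le1$ and $\|h_j\|\le3/2$, instance \eqref{eq_instance} satisfies Assumption \ref{as_problem}.
From $\Lambda\le6\ln(W+1)+\sqrt L$ and the choice of $L$ we get $tL\ge200\Lambda$ and
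\begin{equation}
t\ge400\kappa,\qquad t\lambda\ge10/L.
\label{eq_param}
\end{equation}

We verify the hypotheses of Lemma \ref{lem_orbit}.
By \eqref{eq_clock1},
\begin{equation}
h_j^Tz_l=e_j^Ty_l+\mu\phi_L\big(\dist(l,\{j+1,\ldots,j+W\})\big).
\label{eq_values}
\end{equation}
This is nonnegative and vanishes for $l=j+1,\ldots,j+W$.
For $j=l+i$ with $0\le i<L$ it equals $\kappa+\mu/L-(\kappa-\mu)i/L$, and for all other $j$ it is at most $\mu$.
Hence \eqref{eq_c0} holds, with $h_l^Tz_l\ge\kappa$ and
\begin{equation}
h_l^Tz_l-h_j^Tz_l\ge\kappa/(2L),\qquad j\ne l.
\label{eq_gap}
\end{equation}

In iteration $k$, all the stored vectors $h_j$ are orthogonal to $z_{k+1}$.
As $I_k$ and $I_{k-W+1}$ are nonempty, there is an admissible $\xi$ which gives weight at least $1/2$ to the newest vector $h_k$ and to the oldest vector $h_{k-W+1}$.
(If $W=1$, they coincide and have weight at least one.)
We have $\xi^Tz_{k+1}=0$.

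Fix $j\ne k+1$ and put $\Delta=\dist(j,k+1)$ and $\phi=\phi_L(\Delta)$.
The intervals in \eqref{eq_values} for the newest and oldest vectors extend from $k+1$ in opposite directions.
Since $P/2\ge W+L$, the index $j$ has distance at least $\min\{\Delta,L\}$ from one of them.
Therefore
\begin{equation}
t\xi^Tz_j\ge\frac t2e_k^Ty_j+10t\lambda\phi.
\label{eq_lhs}
\end{equation}

Now we bound the right-hand side of \eqref{eq_c2}.
From \eqref{eq_walk} we have $0\le\sigma_k^Ty_l\le1/L$ and $|\sigma_k^T(y_{l+1}-y_l)|\le1/L^2$ for all $l$.
Thus $|\sigma_k^T(y_j-y_{k+1})|\le\phi/L$.
Together with \eqref{eq_clock3} and $e_k^Ty_{k+1}=0$, this gives
\[
(z_k-z_{k+1})^T(z_j-z_{k+1})\le\kappa e_k^Ty_j+5\phi/L.
\]
Also $\|y_j-y_{k+1}\|\le\min\{\kappa\sqrt\Delta+\Delta/L,2\}\le2\sqrt\phi$.
The $z_l$ have equal norm, so \eqref{eq_clock2} yields
\[
|z_{k+1}^T(z_j-z_{k+1})|=\tfrac12\|z_j-z_{k+1}\|^2\le4\phi.
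\]
Taking $j=k$ and using \eqref{eq_param}, we see that the left-hand side of \eqref{eq_c1} is at most $4/L\le0.4t\lambda$.
The right-hand side of \eqref{eq_c2} is at most $\kappa e_k^Ty_j+8.5t\lambda\phi$.
By \eqref{eq_lhs}, inequality \eqref{eq_c2} holds with slack at least $t\lambda/L$.

Lemma \ref{lem_orbit} now gives $f(x_k)-f^*\ge m\kappa/2$ for all large $k$.
Undoing the scaling proves the bound.
The dimension is reduced in Appendix \ref{app_dimension}.
\end{proof}

For the full-step method, Theorems \ref{thm_upper} and \ref{thm_lower} match up to absolute constants.
If $tG\le R$, memory improves the worst case by no more than a constant factor until $\ln(W+1)$ exceeds $R/(tG)$.
For $\varepsilon<cG\min\{tG,R\}$, the least memory which guarantees asymptotic error $\varepsilon$ satisfies $\ln(W+1)=\Theta(tG^3R/\varepsilon^2)$.

We next show that the factor $D$ in the middle term of \eqref{eq_law} is necessary.

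\begin{theorem}
\label{thm_cyclic}
Let $D$ divide $m$, and let $D$ groups of $m/D$ components be evaluated in a fixed cyclic order.
For all $W$ above a threshold depending only on $D$ and $tG/R$, there is an instance satisfying Assumption \ref{as_problem}, together with a starting point and a choice of subgradients, for which Algorithm \ref{algo} has
\[
\liminf_{k\to\infty}f(x_k)-f^*\ge cDG\sqrt{\frac{tGR}{\ln(W+1)}}.
\]
\end{theorem}

\begin{proof}
By the two reductions we may assume $m=D$, $C=2$ and $R=4$, with $f_i$ evaluated when $k\equiv i\pmod D$.
Theorem \ref{thm_lower} covers $D<8$, so let $D\ge8$.
Asymptotic notation in this proof refers to $W\to\infty$ with $D$ and $t$ fixed.

Fix $S$ with $2(9+2\ln S)/S\le t/100$ and take the clock with $P=4DW$. Put
\[
\mu=1/\Lambda,\qquad\lambda=D\mu/100,\qquad\delta=\sqrt{t\lambda/10},\qquad L=\lfloor1/(D\delta^2)\rfloor.
\]
Thus $\mu\to0$, $\delta=\Theta(\sqrt\mu)$ and $L=\Theta(\ln W)$.
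Let $y_l$ be the $(\delta,1,4L)$-walk and $Y_l$ the $(\delta\sqrt D,D,L)$-walk, and set
\[
z_l=(1,y_l,Y_l,2\mu e_l,c_l),\qquad h_j=(\mu,e_j,0,e_j,-\mu b_j).
\]
For large $W$ the vectors $z_l-e_*$, $h_j$ and $h_j-\lambda e_*$ have norm at most two, so Assumption \ref{as_problem} holds.
As before, $h_j^Tz_l$ is nonnegative and vanishes for $l=j+1,\ldots,j+W$.
It is at least $\delta+2\mu$ for $j=l$ and at most $\delta+\mu$ otherwise.
This gives \eqref{eq_c0}.

Let $\xi_i$ be the average of the newest and the oldest vector stored for component $i$.
Then $\xi^Tz_{k+1}=0$.
The squared step of each walk is at most $2\delta^2$, and that of the clock is at most $t\mu/100\le t\lambda/8$ by \eqref{eq_clock3}.
So the left-hand side of \eqref{eq_c1} equals
\[
\tfrac12\|z_{k+1}-z_k\|^2\le t\lambda/5+t\lambda/16+4\mu^2,
\]
and \eqref{eq_c1} holds for large $W$.

For \eqref{eq_c2}, let $\Delta=\dist(j,k+1)\ge1$.
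The last term of \eqref{eq_c2} equals $t\lambda\|z_j-z_{k+1}\|^2$.
It is at most $16t\lambda$, and it is $o(\mu)$ when $\Delta<S+D$.
In $(z_k-z_{k+1})^T(z_j-z_{k+1})$, the clock contributes at most $t\mu\phi_S(\Delta)/100$, and the fourth block contributes $O(\mu^2)$.
A $(\kappa,J,L')$-walk $y'$ contributes
\begin{equation}
(y'_k-y'_{k+1})^Ty'_j+\tfrac12\|y'_{k+1}-y'_k\|^2,
\label{eq_contribution}
\end{equation}
whose first term is at most $\kappa^2$ by \eqref{eq_walk}.
In particular, $y$ contributes at most $2\delta^2$, and the right-hand side of \eqref{eq_c2} is always $O(\mu)$.
We distinguish three cases.
\begin{enumerate}
\item Let $j=k+1-\Delta$ with $\Delta\le2L$.
Then $t\xi^Tz_j\ge te_k^Ty_j/2\ge t\delta/4$, which dominates $O(\mu)$.

\item Let $j=k+1+\Delta$ with $\Delta<S+D$.
In either walk, the coordinates $k,\ldots,k+J-1$ do not increase from $y'_{k+1}$ to $y'_j$.
By \eqref{eq_walk}, its contribution is at most $\|\sigma_k\|\|y'_j-y'_{k+1}\|=O(\mu^{3/2})$.
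The right-hand side of \eqref{eq_c2} is thus at most $t\mu\phi_S(\Delta)/100+o(\mu)$.
The oldest vector makes the left-hand side at least $t\mu\phi_S(\Delta)/2$, and $\phi_S(\Delta)\ge1/S$.

\item In the remaining case $\Delta\ge S+D$.
The newest vector of each component has index above $k-D$, and its oldest has index at most $k-W+D$.
For one of these two, the right-hand side of \eqref{eq_clock1} at vertex $j$ equals one.
Thus $t\xi^Tz_j\ge tD\mu/2=50t\lambda$.

For the walk $Y$, the first term of \eqref{eq_contribution} is nonpositive.
Indeed, if $j=k+1-\Delta$ with $\Delta>2L$, the supports are disjoint.
If $j=k+1+\Delta$, we use that $Y_0^TY_\tau$ is nonincreasing for $0\le\tau\le P/2+1$.
This holds because $Y_0$ is a nonnegative combination of indicators of nested intervals of length $o(P)$.
So the right-hand side of \eqref{eq_c2} is at most $3\delta^2+t\mu/100+16t\lambda+o(\mu)<17t\lambda$.
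\end{enumerate}
Lemma \ref{lem_orbit} therefore applies.

We now raise each component between its evaluations.
Let
\[
X_i=\conv\big(\{0\}\cup\{z_j\mid j\equiv i\ (\mathrm{mod}\ D)\}\big),
\]
and replace $f_i$ by the maximum of $f_i$ and the Euclidean distance to $X_i$.
The algorithm evaluates $f_i$ only at points of $X_i$, where $f_i\ge0$.
Hence all the cuts remain valid, the iterates are unchanged, and $f^*$ is still zero.

It remains to bound these distances.
Fix $l$, let $s=\lfloor D/8\rfloor$ and $\kappa=\delta\sqrt D$, and put
\[
a=\sum_{r=0}^{s-1}(e_{l+r}-2e_{l+r-s}+e_{l+r-2s}).
\]
Then $\|a\|=\sqrt{6s}$ and $a^TY_l\ge\kappa s^2/(2D)$.
The vector $a$ annihilates every sequence which is affine on its support.
The coordinates of $Y_j$ form a piecewise affine sequence with breakpoints $j-1$, $j+D-1$ and $j+D+L-1$.
At the last breakpoint the slope changes by only $\kappa/L$.

The support of $a$ has $3s\le3D/8$ elements.
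So for at least $5D/8$ residues $i$ it avoids the first two breakpoints of every $Y_j$ with $j\equiv i$, and then $a^TY_j=o(\kappa)$.
For these $i$, the distance from $z_l$ to $X_i$ is at least $c\kappa\sqrt D=cD\delta$.
Consequently $f(z_l)\ge cD^2\delta\ge cD^2\sqrt{tD/\ln(W+1)}$.
Since $G=2D$ and $R=4$, this is the desired bound.
\end{proof}

\section{Random evaluation schedules}
\label{sec_random}

If $p$ components are evaluated per iteration, then $D\ge m/p$, and this factor appears in Theorem \ref{thm_upper}.
We show that it disappears in the following setting.

\begin{assumption}
\label{as_random}
\
\begin{enumerate}
\item $I_0=\{1,\ldots,m\}$. For $k\ge1$, $I_k$ is a uniformly random subset of size $p$, independent of the past, where $1\le p\le m/2$.
\item Step 2(b) is replaced as follows. If $i\notin I_k$, then $\hat f_{k,i}=\hat f_{k-1,i}$. If $i\in I_k$, then $\hat f_{k,i}$ is the maximum of the new cut and any selection of earlier cuts and aggregate cuts of $f_i$.
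\end{enumerate}
\end{assumption}

The second condition allows one cut per component, unlimited memory, and anything in between.
Let $q=p/m$. For $k\ge1$ put
\[
\delta_k=\sum_{i\in I_k}(g_{k,i}-\nabla a_{k-1,i}),\qquad Z_k=\frac1t\E\|d_{k-1}-t\delta_k\|^2.
\]
Also put $Z_0=\E\|d_0\|^2/t$, $E_k=\E f(x_k)-f^*$ and $V_k=\E v_k-f^*$.
The next lemma gives an energy inequality of the kind satisfied by the heavy-ball method, with friction proportional to $q$.

\begin{lemma}
\label{lem_energy}
Let Assumptions \ref{as_problem} and \ref{as_random} hold. For $k\ge1$,
\begin{align}
Z_k&\le(1-2q)Z_{k-1}-2q(E_k-E_{k-1})+4q^2tG^2,\label{eq_energy}\\
V_k&\ge(1-q)V_{k-1}+qE_k-Z_k.\label{eq_model}
\end{align}
\end{lemma}

\begin{proof}
Let $F_k$ be $\sum_i\hat f_{k,i}$ plus the indicator function of $X$.
At $x_k$, the model $\hat f_{k,i}$ has the subgradient $g_{k,i}$ if $i\in I_k$, and $\nabla a_{k-1,i}$ otherwise.
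By \eqref{eq_opt},
\[
-(d_{k-1}-t\delta_k)/t\in\partial F_k(x_k),\qquad-d_k/t\in\partial F_k(x_{k+1}).
\]
Monotonicity of $\partial F_k$ gives $\|d_k\|\le\|d_{k-1}-t\delta_k\|$, so $\E\|d_k\|^2/t\le Z_k$.
The first inclusion then gives $v_k\ge F_k(x_k)-\|d_{k-1}-t\delta_k\|^2/t$.
Given the past, $F_k(x_k)$ has expectation $(1-q)v_{k-1}+qf(x_k)$.
This proves \eqref{eq_model}.

By convexity, $g_{k,i}^Td_{k-1}\ge f_i(x_k)-f_i(x_{k-1})$.
By \eqref{eq_opt}, $-\sum_i\nabla a_{k-1,i}^Td_{k-1}\ge\|d_{k-1}\|^2/t$.
Hence
\[
\E\delta_k^Td_{k-1}\ge q(E_k-E_{k-1})+q\E\|d_{k-1}\|^2/t.
\]
Expanding $Z_k$ and using $\|\delta_k\|\le2qG$ and $q\le1/2$, we obtain \eqref{eq_energy}.
\end{proof}

\begin{theorem}
\label{thm_random}
Let Assumptions \ref{as_problem} and \ref{as_random} hold. For every $t>0$ and $K\in\mathbb N$,
\[
\frac1K\sum_{k=K+1}^{2K}\E f(x_k)-f^*\le\frac{R^2}{2tK}+10tG^2+\frac{4GR}q\,e^{-qK/2}.
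\]
In particular, let $0<\varepsilon\le GR$.
With $t=R/(G\sqrt K)$ and a suitable $K$, the average of $x_{K+1},\ldots,x_{2K}$ has expected error at most $\varepsilon$ after $O(m\ln(mGR/\varepsilon)+pG^2R^2/\varepsilon^2)$ component evaluations.
\end{theorem}

\begin{proof}
Let $\Phi_k=2E_{k+1}+Z_{k+1}/q-V_k$.
Since $V_k\le E_{k+1}$, we have $\Phi_k\ge E_{k+1}$.
Applying \eqref{eq_energy} at $k+1$ and \eqref{eq_model} at $k$ gives
\[
\Phi_k-\Phi_{k-1}\le-Z_k-qE_k+qV_{k-1}+4qtG^2\le-\frac q2\Phi_{k-1}+\frac q2V_{k-1}+4qtG^2.
\]
Therefore
\[
E_{k+1}\le(1-q/2)^k\Phi_0+\frac q2\sum_{j=0}^{k-1}(1-q/2)^jV_{k-1-j}+8tG^2.
\]
We sum over $k=K,\ldots,2K-1$.
For each fixed $j$, the terms $V_{k-1-j}$ are consecutive, so their sum is at most $R^2/(2t)$ by \eqref{eq_prox}.
The middle terms thus total at most $R^2/(2t)$.

Finally, each of $E_0$, $E_1$, $Z_0$ and $-V_0$ is at most $GR$.
With \eqref{eq_energy}, this gives $\Phi_0\le5GR+GR/q+4qtG^2\le4GR/q+2tG^2$, and the bound follows.
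The number of evaluations is at most $m+2pK$.
\end{proof}

The term $10tG^2$ involves neither the memory nor $p$.
In high dimension, a single convex function requires $\Omega(G^2R^2/\varepsilon^2)$ evaluations in the worst case \cite{NY}.
Splitting it into $m$ identical components shows that every full-step method needs $\Omega(mG^2R^2/\varepsilon^2)$ component evaluations.
For small $\varepsilon$, the randomized incremental method therefore gains a factor of order $m/p$ in the dimension-independent worst case.

\section{Conclusion}
\label{sec_conclusion}

We determined how the worst-case asymptotic error of the incremental cutting-plane method depends on its memory.
For a fixed step size and delay, deleting cuts by age gives an error of order $1/\sqrt{\ln W}$, whereas storing aggregate cuts gives $O(1/\sqrt W)$.
We also showed that independent sampling gives a worst-case saving in evaluations, provided that cuts are deleted only when their component is evaluated.

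Two questions are not settled here.
For $D>1$ and moderate $W$, our bounds do not match in their dependence on $D$ and $m$.
Also, Theorem \ref{thm_random} does not cover the random permutations used in the experiments of \cite{SGM}.

\begin{thebibliography}{99}
\small
\bibitem{DLS} A. Daniilidis, O. Ley and S. Sabourau. Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. \emph{J. Math. Pures Appl.} 94, 2010.
\bibitem{DG} M. D\'iaz and B. Grimmer. Optimal convergence rates for the proximal bundle method. \emph{SIAM J. Optim.} 33, 2023.
\bibitem{DPOSB} B. Dubois-Taine, L. Pfeiffer, N. Oudjane, A. Seguret and F. Bach. Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints. arXiv:2602.06637, 2026.
\bibitem{ES} G. Emiel and C. Sagastiz\'abal. Incremental-like bundle methods with application to energy planning. \emph{Comput. Optim. Appl.} 46, 2010.
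\bibitem{FSSS} J. Forster, N. Schmitt, H. U. Simon and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. \emph{Machine Learning} 51, 2003.
\bibitem{JL} W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 1984.
\bibitem{Kelley} J. E. Kelley. The cutting-plane method for solving convex programs. \emph{J. Soc. Indust. Appl. Math.} 8, 1960.
\bibitem{Kiwiel} K. C. Kiwiel. An aggregate subgradient method for nonsmooth convex minimization. \emph{Math. Program.} 27, 1983.
\bibitem{KP} S. Kwapie\'n and A. Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.} 34, 1970.
\bibitem{LJSP} S. Lacoste-Julien, M. Jaggi, M. Schmidt and P. Pletscher. Block-coordinate Frank--Wolfe optimization for structural SVMs. \emph{ICML}, 2013.
\bibitem{LZ} Z. Lin and Z. Zhang. Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration. arXiv:2609.11480, 2026.
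\bibitem{NY} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{NF} Y. Nesterov and M. I. Florea. Gradient methods with memory. \emph{Optim. Methods Softw.} 37, 2022.
\bibitem{SLB} M. Schmidt, N. Le Roux and F. Bach. Minimizing finite sums with the stochastic average gradient. \emph{Math. Program.} 162, 2017.
\bibitem{SSZ} S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{J. Mach. Learn. Res.} 14, 2013.
\bibitem{SGM} N. Sugishita, A. Grothey and K. McKinnon. Incremental cutting-plane method and its application. arXiv preprint, October 2021.
\bibitem{vAF} W. van Ackooij and A. Frangioni. Incremental bundle methods using upper models. \emph{SIAM J. Optim.} 28, 2018.
\end{thebibliography}

\appendix

\section{Dimension reduction}
\label{app_dimension}

We complete the proof of Theorem \ref{thm_lower}, keeping its notation.
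We use the Johnson--Lindenstrauss lemma \cite{JL} in the following form.
Given $N\ge2$ vectors of norm at most two and $\eta\in(0,1)$, there is a linear map into dimension $O(\eta^{-2}\ln N)$ which changes each of their inner products and squared norms by at most $\eta/4$.
Some care is needed because the newest and oldest cuts must remain exactly tied.

Let $\eta=\lambda/(100mL^2)$ and $A_j=\{j+1,j+W\}$.
Append a block of $P$ coordinates and put
\[
\tilde z_l=(z_l,\sqrt\eta\,e_l),\qquad\tilde h_j=\Big(h_j+\frac\eta2e_*,\ \frac{\sqrt\eta}2\sum_{l\in A_j}e_l\Big).
\]
Then $\tilde h_j^T\tilde z_l-h_j^Tz_l$ equals $\eta$ for $l\in A_j$ and $\eta/2$ otherwise.
Leave the first coordinate unchanged, and apply the lemma to the remaining parts of the $\tilde z_l$, the $\tilde h_j$ and the unit vectors of the new block.
Call the images $z'_l$, $h''_j$ and $e'_l$.

Add to $h''_j$ the combination of the $e'_l$, $l\in A_j$, which makes its inner product with $z'_l$ equal to $\eta$ for each $l\in A_j$.
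Call the result $h'_j$.
The matrix of this linear system has order at most two and differs from $\sqrt\eta\,I$ by at most $\eta/4$ in each entry.
The right-hand sides have absolute value at most $\eta/4$.
So the coefficients have absolute value at most $\sqrt\eta/2$, and the inner products with the other $z'_l$ change by at most $\eta/4$.
We obtain $\|h'_j\|\le2$ and
\[
|z_j'^Tz'_l-z_j^Tz_l|\le2\eta,\qquad h_j^Tz_l\le h_j'^Tz'_l\le h_j^Tz_l+\eta,
\]
with equality on the far right for $l\in A_j$.

The new instance satisfies Assumption \ref{as_problem}, and \eqref{eq_c0} follows from \eqref{eq_gap}.
In iteration $k$, the stored vectors have values in $[0,\eta]$ at $z'_{k+1}$, and the newest and oldest both have value $\eta$.
An admissible $\xi'$ can therefore give each of them weight at least $1/2$, as before.
Then \eqref{eq_lhs} holds with $\xi'^Tz'_j$ in place of $\xi^Tz_j$, and $\xi'^Tz'_{k+1}\le m\eta$.

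By \eqref{eq_param}, the left-hand side of \eqref{eq_c1} is at most $tm\eta+4/L+4\eta\le t\lambda/2$.
For $j\ne k+1$, the slack in \eqref{eq_c2} is at least
\[
t\lambda/L-(tm+8+8t\lambda)\eta\ge t\lambda/L-t(m+L+8)\eta>0.
\]
Lemma \ref{lem_orbit} thus gives the same lower bound.
For fixed $m$ and $t$ we have $L=O(\ln W)$ and $1/\lambda=O(\ln W)$.
Hence $1/\eta=O(\ln^3W)$, and the dimension is $O(\eta^{-2}\ln P)=O(\ln^7W)$.

\end{document}
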